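\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}

\title{Derandomizing Multi-Distribution Learning:\\ The Sharp Approximation Threshold and the Optimal Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given efficient empirical risk minimization (ERM), one can efficiently learn a randomized predictor with error at most $\OPT+\eps$ on each of $k$ distributions. Larsen, Montasser and Zhivotovskiy showed that finding a deterministic one is NP-hard for polynomially small $\eps$, but easy when the distributions share their conditional label law. We strengthen both results until they meet. For a measure $\kappa\in[0,1]$ of label conflict, error $(1+\kappa)\OPT+\eps$ is achievable in polynomial time with $\tilde O(k/\eps^2)$ extra samples. Every smaller factor is NP-hard, even for constant $\eps$ and even when only one distribution disagrees with the others. We also determine the cost of error $\OPT+\eps$ with no assumption on the labels. Time $(1/\eps)^{O(k)}$ suffices, and the exponent is optimal under the randomized Exponential Time Hypothesis. This second learner uses polynomially many samples and only $\tilde O(k/\eps^2)$ ERM calls.
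\end{abstract}

\section{Introduction}
In multi-distribution learning~\cite{BHPQ,HJZ}, a learner can sample from $k$ distributions $\cP=\{\cD_1,\dots,\cD_k\}$ on $\cX\times\{-1,1\}$ and competes with a class $\cH$ of VC-dimension $d$. Write $\er_i(f)=\Pr_{\cD_i}[f(x)\ne y]$. The task is to find $f:\cX\to\{-1,1\}$, not necessarily in $\cH$, with
\begin{equation}\label{eq:goal}
\er_\cP(f):=\max_i\er_i(f)\le\OPT+\eps,\qquad\text{where }\OPT:=\min_{h\in\cH}\er_\cP(h).
\end{equation}
The sample-optimal algorithms~\cite{Peng,ZZCDL} solve a relaxed task. From $\tilde O((d+k)/\eps^2)$ samples they compute a distribution $F$ over $\cH$ with
\[
\er_\cP(F):=\max_i\E_{h\sim F}[\er_i(h)]\le\OPT+\eps,
\]
and the algorithm of~\cite{ZZCDL} runs in polynomial time given an ERM oracle. Throughout, $\delta$ is the failure probability, $\eps,\delta\in(0,1/2]$, and $\tilde O$ suppresses powers of $\ln(dk/(\eps\delta))$.

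Larsen, Montasser and Zhivotovskiy~\cite{LMZ} studied the cost of returning to~\eqref{eq:goal}. Their main theorem says that it takes time superpolynomial in $\min\{d,k,1/\eps\}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. They also gave an efficient derandomization, on finite domains, for \emph{label-consistent} distributions, meaning that the law of $y$ given $x$ does not depend on $i$. Later work derandomizes multicalibration and omniprediction~\cite{NR} and multi-group learning~\cite{Oko}, where there is again a single conditional label law. For arbitrary labels, it is folklore that the majority vote of $F$ has error at most $2\er_\cP(F)$.

Three questions remain. What error is achievable in polynomial time when labels are not consistent? How much time does~\eqref{eq:goal} take? And, as asked in~\cite{LMZ}, can~\eqref{eq:goal} be achieved with few samples and few ERM calls if other computation is free?

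\subsection*{Our contributions}
The answer to the first question depends on one parameter. Let $\mu_i(x)=\E_{\cD_i}[y\mid x]$, where any $[-1,1]$-valued versions of the conditional means may be used. Put
\[
a(x)=\max\{0,-\min_i\mu_i(x)\},\qquad b(x)=\max\{0,\max_i\mu_i(x)\},\qquad
\kappa(x)=\frac{2a(x)b(x)}{a(x)+b(x)},
\]
with $0/0=0$. So $\kappa(x)$ is the harmonic mean of the strongest preference for $-1$ and the strongest preference for $1$. The \emph{conflict} of $\cP$ is $\kappa(\cP)=\sup_x\kappa(x)\in[0,1]$. It is zero when the distributions share a Bayes classifier, even if their noise rates differ. It is at most $\Delta$ when the probabilities $\Pr_{\cD_i}[y=1\mid x]$ differ by at most $\Delta$ at every $x$.

We start with the negative results. As in~\cite{LMZ}, they hold for every sequence of classes $(\cH_n)$ such that $n$ points shattered by $\cH_n$ can be computed in time $\poly(n)$. We call such a sequence \emph{explicitly shattering}. One example is the class of all functions on $n$ points, for which ERM is trivial.

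\begin{theorem}\label{thm:apxhard}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and let $(\cH_n)$ be explicitly shattering. Fix rationals $a,b\in(0,1]$ and put $\kappa=2ab/(a+b)$. Fix rationals $\gamma>0$ and $0<\tau\le(1+\min\{a,b\})/(2+2\kappa)$. There is no learner for $\cH_n$ with $\poly(n)$ training and evaluation time that, on all $n$ distributions with $\kappa(\cP)\le\kappa$ and $\OPT\le\tau$, returns with probability at least $2/3$ a classifier $f$ with
\[
\er_\cP(f)\le(1+\kappa)\tau-\gamma .
\]
This remains true if the distributions are given explicitly and if, apart from one point where every label is $1$, we have $\mu_1\equiv-a$ and $\mu_2\equiv\dots\equiv\mu_n\equiv b$.
\end{theorem}

The upper limit on $\tau$ is at least $3/8$, and is $1/2$ when $a=b$. Taking $a=b=1$ and $\tau=1/2$ shows that~\eqref{eq:goal} is hard for \emph{every constant} $\eps<1/2$, on instances that become label-consistent when one distribution is deleted. Under the randomized Exponential Time Hypothesis (rETH, recalled in Section~\ref{sec:eth}), we get an exponential bound that also captures the role of $\eps$.

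\begin{theorem}\label{thm:eth}
Assume rETH and let $(\cH_n)$ be explicitly shattering. Let integers $k_n\ge2$ and rationals $0<\eps_n\le1/8$ be computable in time $\poly(n)$ and satisfy $k_n\log_2(1/\eps_n)\ge n$. No learner for $\cH_n$ with $2^{o(n)}$ training and evaluation time achieves error $\OPT+\eps_n$ with probability at least $2/3$ on all $k_n$ distributions.
\end{theorem}

In other words, the lower bound of~\cite{LMZ} improves to one exponential in $\min\{d,k\ln(1/\eps)\}$.

Our two algorithms match these two theorems. In both, $\cX$ may be any Borel subset of a Euclidean space. Appendix~\ref{sec:model} describes how time is counted.

\begin{theorem}\label{thm:round}
Given any distribution $F$ over classifiers, Algorithm~\ref{alg:veto} draws $O(k\ln^2(k/(\eps\delta))/\eps^2)$ samples and returns a classifier $f$ such that, with probability at least $1-\delta$,
\[
\er_\cP(f)\le(1+\lambda)\er_\cP(F)+\max_i\Pr_{\cD_i}[\kappa(x)>\lambda]+\eps\qquad\text{for all }\lambda\in[0,1].
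\]
In particular, $\er_\cP(f)\le(1+\kappa(\cP))\er_\cP(F)+\eps$. Training takes $\tilde O(k/\eps^2)$ operations and evaluations of $x\mapsto\E_{h\sim F}[h(x)]$. A prediction takes one such evaluation and $O(\ln(k/(\eps\delta)))$ comparisons.
\end{theorem}

The algorithm is not told $\kappa(\cP)$. Applied to the output of~\cite{ZZCDL}, it reaches error $(1+\kappa(\cP))\OPT+\eps$ with $\tilde O((d+k)/\eps^2)$ samples, in polynomial time given ERM. The case $\kappa(\cP)=0$ gives the error and sample guarantees of~\cite{LMZ} under a weaker assumption, and the case $\kappa(\cP)=1$ gives the factor of the majority vote.

\begin{theorem}\label{thm:exact}
For arbitrary $\cD_1,\dots,\cD_k$, Algorithm~\ref{alg:exact} returns with probability at least $1-\delta$ a classifier $f$ with $\er_\cP(f)\le\OPT+\eps$. It makes $O(k\ln(2k)/\eps^2)$ calls to an ordinary ERM oracle for $\cH$, draws $\tilde O(k^3(d+k)/\eps^4)$ samples, and has training time
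\[
(1/\eps)^{O(k)}\cdot\poly(d,\ln(1/\delta)).
\]
A prediction takes time $\poly(k,1/\eps,\ln(1/\delta))$.
\end{theorem}

\textbf{Discussion of implications.} Theorems~\ref{thm:apxhard} and~\ref{thm:round} show that the best polynomial-time approximation factor at conflict $\kappa$ is exactly $1+\kappa$. They even give the whole curve. The uniform distribution on the two constant classifiers has error $1/2$, and we may apply Theorem~\ref{thm:round} to it as well. So the threshold error for instances with $\OPT\le\tau$ is $(1+\kappa)\min\{\tau,1/2\}$. Since Theorem~\ref{thm:apxhard} holds for every pair $(a,b)$, the harmonic mean cannot be replaced by a smaller function of the two preferences.

Theorems~\ref{thm:eth} and~\ref{thm:exact} show that, under rETH, the exponent $\Theta(k\ln(1/\eps))$ is the right one for~\eqref{eq:goal} whenever $\cH$ has efficient ERM and explicitly shatters $k\log_2(1/\eps)$ points. In particular, the problem is polynomial for every fixed $k$. Hardness thus needs $k$ to grow, but does not need $\eps$ to shrink.

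Finally, Theorem~\ref{thm:exact} answers the question of~\cite{LMZ} positively when sample efficiency means polynomial sample size. We do not claim that its sample bound is optimal. It exceeds the $\tilde O(kd/\eps^2)$ samples used by minimizing the empirical worst-case error over $\cH$, but that is a different optimization problem from ordinary ERM.

\section{Hardness of derandomization}
Both reductions follow~\cite{LMZ} in placing the instance on shattered points and in using a dummy point $x_0$ to scale errors. They start from different hard problems.

\subsection{Hardness of approximation}
We use a theorem of Guruswami and Lee. The hypergraph in it comes with an explicit probability measure $\omega$ on its vertices. A set of vertices is independent if it contains no hyperedge.

\begin{theorem}[\cite{GL}]\label{thm:GL}
For all integers $q,Q\ge2$ and every $\zeta>0$, it is NP-hard to distinguish the following two cases for a $qQ$-uniform hypergraph $(V,E)$.
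\begin{itemize}
\item Yes: $V$ has a $q$-coloring in which every hyperedge has at least $Q-1$ vertices of each color.
\item No: every independent set has measure at most $\zeta$.
\end{itemize}
\end{theorem}

For $a=b=1$, and without the restriction to one disagreeing distribution, one could instead use the hardness of $(2+\eps)$-SAT~\cite{AGH}.

\begin{proof}[Proof of Theorem~\ref{thm:apxhard}]
Let $s=(a-b)/(a+b+2ab)\in(-1,1)$. Since $1+\kappa=(a+b+2ab)/(a+b)$, we have
\begin{equation}\label{eq:balance}
1+as=\frac{1+a}{1+\kappa},\qquad 1-bs=\frac{1+b}{1+\kappa}.
\end{equation}
Write $(1+s)/2=j/q$ with integers $0<j<q$. Choose an integer $Q>\max\{3/\gamma,1/\tau,2\}$ and put
\[
\tau'=\tau-\frac1Q,\qquad \pi_-=\frac{2(1+\kappa)\tau'}{1+a},\qquad \pi_+=\frac{2(1+\kappa)\tau'}{1+b}.
\]
The bound on $\tau$ gives $\pi_-,\pi_+\in(0,1]$.

Take an instance of Theorem~\ref{thm:GL} with $\zeta=1/Q$. Let $n=1+\max\{|V|,|E|\}$ and compute shattered points $x_0$ and $(x_v)_{v\in V}$. With probability $\pi_-$, the distribution $\cD_1$ draws $v\sim\omega$ and outputs $x_v$ with a label of mean $-a$. For each hyperedge $e$, with probability $\pi_+$, the distribution $\cD_e$ draws a uniform $v\in e$ and outputs $x_v$ with a label of mean $b$. With the remaining probability, each distribution outputs $(x_0,1)$. Repeat a hyperedge distribution as needed to have $n$ in total. This instance has the form stated in the theorem.

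For a classifier $f$, let $\bar f=\E_{v\sim\omega}[f(x_v)]$ and let $\bar f_e$ be the average of $f(x_v)$ over $v\in e$. Then
\begin{equation}\label{eq:errs}
\er_1(f)\ge\pi_-\frac{1+a\bar f}{2},\qquad \er_e(f)\ge\pi_+\frac{1-b\bar f_e}{2},
\end{equation}
with equality if $f(x_0)=1$.

In the Yes case, choose $h\in\cH_n$ that is $1$ on $x_0$ and on the $j$ color classes of least measure, and $-1$ on the other classes. Then $\bar h\le s$. In each hyperedge, $h$ is $1$ on a fraction at least $j(Q-1)/(qQ)\ge j/q-1/Q$ of the vertices, so $\bar h_e\ge s-2/Q$. By~\eqref{eq:balance} and the equality case of~\eqref{eq:errs}, $\er_1(h)\le\tau'$ and $\er_e(h)\le\tau'+1/Q$. Hence $\OPT\le\tau$.

In the No case, let $f$ be any classifier. If $f$ is $-1$ on all of some hyperedge $e$, then $\er_e(f)\ge(1+\kappa)\tau'$. Otherwise $\{v:f(x_v)=-1\}$ is independent, so $\bar f\ge1-2/Q$ and $\er_1(f)\ge(1+\kappa)\tau'-1/Q$. Either way,
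\[
\er_\cP(f)\ge(1+\kappa)\tau-3/Q>(1+\kappa)\tau-\gamma .
\]

Now run the supposed learner, compute $\er_\cP(f)$ exactly from the values of $f$ on the shattered points, and accept if it is at most $(1+\kappa)\tau-\gamma$. Reject if a time bound is exceeded. This accepts Yes instances with probability at least $2/3$ and never accepts No instances, which contradicts $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
\end{proof}

\subsection{Exponential time}\label{sec:eth}
The hypothesis rETH~\cite{DHMTW} states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma~\cite{IPZ}, it excludes time $2^{o(N)}$ even if $N$ also bounds the number of clauses. The same then holds for 1-in-3-SAT, where each clause must have exactly one true literal, because the standard reduction~\cite{Sch} has linear size. We pack many clauses into two distributions by positional encoding, as in Karp's reduction to subset sum~\cite{Karp}.

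\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Take a 1-in-3-SAT formula with at most $N$ variables and at most $N$ clauses. Put $n=15N$, $k=k_n$, $\eps=\eps_n$ and $B=\lfloor\log_4(1/(2\eps))\rfloor$. Since $\eps\le1/8$ and $k\ge2$, we have $B\ge\log_2(1/\eps)/5$ and $\lfloor k/2\rfloor\ge k/3$. We can therefore split the clauses into at most $\lfloor k/2\rfloor$ nonempty groups of at most $B$ clauses.

Compute shattered points, one for each variable and one more, $x_0$. View a literal as a labeled example, which a classifier predicts correctly exactly when the literal is true. For a group $C_0,\dots,C_{r-1}$, let $W=\sum_{j<r}4^j$, and let $\mathcal Q$ give mass $4^j/(3W)$ to each of the three literals of $C_j$. The group contributes two distributions: $\cD^-$ is $\mathcal Q$ with labels flipped, and $\cD^+$ is the equal mixture of $\mathcal Q$ and the example $(x_0,1)$. Repeat distributions to have $k$ in total.

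If $f$ makes $t_j\in\{0,1,2,3\}$ literals of $C_j$ true and $p=\sum_j4^jt_j/(3W)$, then
\[
\er_{\cD^-}(f)=p,\qquad\er_{\cD^+}(f)\ge(1-p)/2,
\]
with equality if $f(x_0)=1$. A satisfying assignment has $p=1/3$ in every group. So $\OPT\le1/3$ for a satisfiable formula.

Conversely, suppose some $t_j\ne1$. Base-$4$ expansions are unique, so $|p-1/3|\ge1/(3W)$. One of the two errors is then at least $1/3+1/(6W)$. This exceeds $1/3+\eps$, since $6W<2\cdot4^B\le1/\eps$. On a satisfiable formula, the learner thus reveals a satisfying assignment with probability at least $2/3$. Training and evaluation time $2^{o(n)}=2^{o(N)}$ would contradict rETH.
\end{proof}

\section{Deterministic learner with the optimal factor}\label{sec:round}
We first explain the idea. Let $s(x)=\E_{h\sim F}[h(x)]$. If $\kappa(x)\le\lambda$, then one of the two labels turns out to cost every distribution at most $1+\lambda$ times what $F$ costs it at $x$. We cannot always find that label, because $x$ may be frequent under one distribution and never observed under another. Instead, a distribution may \emph{veto} a label when its sample shows that the label costs it too much. A correct veto certifies that the other label is safe for all distributions, including those that never produced $x$. Points without a veto are rounded at random, and the lack of a veto limits the upward fluctuation of the excess error.

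Fixing some points from the sample and rounding the rest is the scheme of~\cite{LMZ}. The new parts are the veto thresholds and their analysis. For the rounding we use one seed per cell of a sorted sample, an idea of Noarov and Roth~\cite{NR}.

\paragraph{Cells and seeds.} For a large constant $C$, let
\[
L=\lceil C\ln(k/(\eps\delta))\rceil,\qquad m=\lceil CL^2/\eps^2\rceil,\qquad\beta=16L/m .
\]
Then $kme^{-L}\le\delta/100$ and $\beta\le\eps^2/(32L)$. Draw $m$ examples from each $\cD_i$, and let $S$ be the set of observed inputs. Let $n_{i,x}$ count the occurrences of $x$ in the $i$-th sample. If $n_{i,x}>0$, let $\hat\mu_{i,x}$ be their average label and let $r_{i,x}=\sqrt{2L/n_{i,x}}$.

Sort $S$ lexicographically. The \emph{cells} are the singletons of $S$ and the \emph{gaps}, which are the open intervals before, between and after them. We write $\cD_i(x)$ and $\cD_i(I)$ for the marginal mass of a point $x$ and of a cell $I$. Each cell $I$ gets an independent seed $U_I$, uniform on $(-1,1)$. For $s:\cX\to[-1,1]$ and $x\in I$, let $s^U(x)=1$ if $U_I\le s(x)$, and $s^U(x)=-1$ otherwise. Then $\E_U[s^U(x)]=s(x)$.

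\paragraph{Thresholds.} Let $\ell(u,\mu)=(1-u\mu)/2$, and extend $\er_i$ to $[-1,1]$-valued functions by $\er_i(s)=\E_{\cD_i}[\ell(s(x),\mu_i(x))]$. For $\lambda\in[0,1]$, a number $s\in[-1,1]$ and a label $\sigma$, define
\[
c_\sigma=1-(1+\lambda)\sigma s,\qquad
\theta_\sigma(\lambda,s)=\begin{cases}\lambda/c_\sigma&\text{if }c_\sigma>0,\\ \infty&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[h]
\DontPrintSemicolon
Let $s(x)=\E_{h\sim F}[h(x)]$. Draw $m$ examples from each $\cD_i$, form the cells and draw the seeds.\;
Let $\Lambda$ be the set of multiples of $1/\lceil4/\eps\rceil$ in $[0,1]$.\;
\For{$\lambda\in\Lambda$}{
Veto label $\sigma$ at $x\in S$ if some $i$ has $n_{i,x}>0$ and $-\sigma\hat\mu_{i,x}-r_{i,x}>\theta_\sigma(\lambda,s(x))$.\;
If exactly one label is vetoed at $x$, let $f_\lambda(x)$ be the other label. At all other $x\in\cX$, let $f_\lambda(x)=s^U(x)$.\;
}
Draw $m$ fresh examples from each $\cD_i$.\;
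\Return{the $f_\lambda$ with the smallest worst-case error on the fresh examples}
\caption{\textsc{VetoRounding}$(\cP,F,\eps,\delta)$}\label{alg:veto}
\end{algorithm}

\paragraph{Analysis.} We need three lemmas. The first is about the sample, the second about a single point, and the third about the seeds.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/25$, the following hold for every $i$.
\begin{enumerate}
\item[(i)] Every gap $I$ has $\cD_i(I)\le\beta$.
\item[(ii)] If $n_{i,x}>0$, then $|\hat\mu_{i,x}-\mu_i(x)|\le r_{i,x}$.
\item[(iii)] If $\cD_i(x)\ge\beta$, then $n_{i,x}\ge m\cD_i(x)/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:point}
Fix $\lambda\in[0,1]$ and $s\in[-1,1]$, and write $\theta_\sigma=\theta_\sigma(\lambda,s)$. For $u,\mu\in[-1,1]$, let $\psi(u,\mu)=\ell(u,\mu)-(1+\lambda)\ell(s,\mu)$.
\begin{enumerate}
\item[(a)] For a label $\sigma$, we have $\psi(\sigma,\mu)>0$ if and only if $-\sigma\mu>\theta_\sigma$.
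\item[(b)] Let $a,b\in[0,1]$ and $\mu,\mu'\in[-a,b]$. If $\psi(1,\mu)>0$ and $\psi(-1,\mu')>0$, then $2ab/(a+b)>\lambda$.
\item[(c)] Let $\xi\ge0$. If $-\sigma\mu\le\theta_\sigma+\xi$ for both labels $\sigma$, then there is $t\in[-\xi,\xi]$ such that $\psi(\sigma,\mu)\le t(\sigma-s)$ for both labels.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:seeds}
Fix a sample satisfying (i), an index $i$ and a function $s:\cX\to[-1,1]$. For $x\in S$, fix numbers $t_x$ with $t_x^2\cD_i(x)\le\beta$. With probability at least $1-e^{-L}$ over the seeds,
\[
\sum_{x\in S}\cD_i(x)\,t_x\,(s^U(x)-s(x))+\int_{\cX\setminus S}\big(\ell(s^U,\mu_i)-\ell(s,\mu_i)\big)\,d\cD_i\le\eps/4 .
\]
\end{lemma}

We derive the error bound from these lemmas and then prove them.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Condition on a first sample satisfying Lemma~\ref{lem:sample}. Fix $i$ and $\lambda\in\Lambda$, and let $\psi_x$ be the function of Lemma~\ref{lem:point} for the value $s(x)$. Then
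\[
\er_i(f_\lambda)-(1+\lambda)\er_i(s)=\int\psi_x(f_\lambda(x),\mu_i(x))\,d\cD_i .
\]
We bound the integrand in three cases.

Suppose a label $\sigma$ is vetoed at $x$. By (ii) and (a), $\psi_x(\sigma,\mu_j(x))>0$ for some $j$. If $\kappa(x)\le\lambda$, then (b) gives $\psi_x(-\sigma,\mu_{j'}(x))\le0$ for every $j'$. Hence $-\sigma$ is not vetoed, $f_\lambda(x)=-\sigma$, and the integrand is at most $0$. If $\kappa(x)>\lambda$, the integrand is at most $1$.

Suppose $x\in S$ has no veto. We may assume $\cD_i(x)>0$. We claim that the hypothesis of (c) holds for $\mu_i(x)$ with $\xi=\sqrt{\beta/\cD_i(x)}$. If $\cD_i(x)<\beta$, this follows from $\xi>1$ and $\theta_\sigma\ge0$. Otherwise (iii) gives $n_{i,x}>0$ and $2r_{i,x}\le\xi$, while (ii) and the lack of a veto give $-\sigma\mu_i(x)\le\theta_\sigma+2r_{i,x}$. So the integrand is at most $t_x(s^U(x)-s(x))$, where $t_x$ does not depend on the seeds and $t_x^2\cD_i(x)\le\beta$. Set $t_x=0$ at all other points of $S$.

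Suppose $x\notin S$. Then the integrand is at most $\ell(s^U(x),\mu_i(x))-\ell(s(x),\mu_i(x))$.

Apply Lemma~\ref{lem:seeds} to each of the $k|\Lambda|\le km$ pairs $(i,\lambda)$. With probability at least $1-\delta/100$, all pairs satisfy
\[
\er_i(f_\lambda)\le(1+\lambda)\er_i(s)+\Pr_{\cD_i}[\kappa(x)>\lambda]+\eps/4 .
\]
By Hoeffding's inequality, the fresh examples estimate every $\er_i(f_\lambda)$ to within $\eps/8$, except with probability $2kme^{-L}\le\delta/50$. The final selection therefore loses at most $\eps/4$. Rounding an arbitrary $\lambda\in[0,1]$ up to $\Lambda$ loses at most another $\eps/4$. Since $\max_i\er_i(s)=\er_\cP(F)$, the error bound follows, even with $3\eps/4$ in place of $\eps$. The algorithm draws $2km$ samples, and its running time is treated in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Intervals of a total order cut out at most $4m^2$ subsets of $2m$ points. By the $\eps$-net bound of~\cite{BEHW}, the probability that $m$ samples from $\cD_i$ miss some interval of mass above $\beta$ is at most $2\cdot4m^2\cdot2^{-\beta m/2}\le8m^2e^{-2L}\le me^{-L}$. This handles (i). For (ii), condition on the inputs. Hoeffding's inequality gives failure probability $2e^{-L}$ at each of at most $m$ points. For (iii), a Chernoff bound gives failure probability $e^{-m\beta/8}\le e^{-L}$ at each of at most $1/\beta\le m$ points. Summing over $i$ gives at most $4kme^{-L}\le\delta/25$.
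\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Expanding the definition gives $2\psi(\sigma,\mu)=-\sigma\mu c_\sigma-\lambda$. This proves (a) when $c_\sigma>0$. Otherwise $-\lambda\le c_\sigma\le0$, so $\psi(\sigma,\mu)\le0$, and (a) holds again.

Under the hypothesis of (b), part (a) shows that $a,b,c_1,c_{-1}$ are positive, that $ac_1>\lambda$ and that $bc_{-1}>\lambda$. Hence $2=c_1+c_{-1}>\lambda(1/a+1/b)$, as claimed.

For (c), take $t=0$ if $\psi(\sigma,\mu)\le0$ for both labels. Otherwise fix $\sigma$ with $\psi(\sigma,\mu)>0$. Then $0<c_\sigma\le2(1-\sigma s)$, where the second inequality is equivalent to $(1-\lambda)\sigma s\le1$. So $s\ne\sigma$, and
\[
\psi(\sigma,\mu)=\frac{c_\sigma}{2}(-\sigma\mu-\theta_\sigma)\le\xi\,|\sigma-s| .
\]
Put $t=\psi(\sigma,\mu)/(\sigma-s)$, so that $|t|\le\xi$. The affine function $u\mapsto\psi(u,\mu)-t(u-s)$ vanishes at $\sigma$ and equals $-\lambda\ell(s,\mu)\le0$ at $s$. Since $s\ne\sigma$ lies between $\sigma$ and $-\sigma$, the function is also nonpositive at $-\sigma$.
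\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
The left side is a sum of independent mean-zero terms, one for each cell. The term of a singleton $x$ ranges over an interval of length $2\cD_i(x)|t_x|\le2\sqrt{\beta\cD_i(x)}$. The term of a gap $I$ ranges over an interval of length at most $\cD_i(I)\le\sqrt{\beta\cD_i(I)}$. The squared lengths sum to at most $4\beta$. Hoeffding's inequality bounds the failure probability by $\exp(-\eps^2/(32\beta))\le e^{-L}$.
\end{proof}

\subsection{Storage and time}\label{sec:time}
Besides $F$, the classifier stores the sorted set $S$, its labels on $S$, and one seed per gap. A prediction is a binary search in $S$ and at most one evaluation of $s$.

All candidates can be validated together. For $x\in S$ and a label $\sigma$, let $v<1$ be the maximum of $-\sigma\hat\mu_{i,x}-r_{i,x}$ over the $i$ with $n_{i,x}>0$. The label is vetoed exactly when $v>0$ and $vc_\sigma>\lambda$, that is, when
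\[
v>0\qquad\text{and}\qquad\lambda<\frac{v(1-\sigma s(x))}{1+v\sigma s(x)} .
\]
Thus $f_\lambda(x)$ changes at most twice as $\lambda$ grows, and it never changes for $x\notin S$. Record these changes for each fresh example and take prefix sums over $\Lambda$. This gives all empirical errors in $\tilde O(km+k|\Lambda|)=\tilde O(k/\eps^2)$ operations.

\section{Deterministic learner for arbitrary labels}
We keep the set $S$, the cells and the seeds of Section~\ref{sec:round}, and put $\eta=1/\lceil20/\eps\rceil$. Let $M$ be the $k\times|S|$ matrix with $M_{i,x}=\cD_i(x)\mu_i(x)$. For $f:\cX\to[-1,1]$, let
\[
t_f(x,y)=yf(x)1\{x\notin S\},\qquad\nu_i(f)=\E_{\cD_i}[t_f].
\]
Then
\begin{equation}\label{eq:split}
1-2\er_i(f)=(Mf|_S)_i+\nu_i(f).
\end{equation}

The output need not lie in $\cH$, so we may imitate the two terms of an optimal hypothesis separately. On $S$ we need actual labels, but we do not need the oracle. Outside $S$ we need the oracle, but fractional predictions suffice, since the seeds will round them. The difficulty is that we do not know which trade-off among the $k$ distributions is needed outside $S$, and trying them all would take exponentially many ERM calls. Lemma~\ref{lem:surrogate} prepares for all trade-offs at once with few calls.

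\begin{lemma}\label{lem:cover}
Let $A$ be a $k\times n$ matrix whose rows have $\ell_1$-norm at most $1$. In time $(1/\eta)^{O(k)}\poly(n)$ one can list a set $Z\subseteq\{-1,1\}^n$ such that every $z\in\{-1,1\}^n$ has some $z'\in Z$ with $\|A(z-z')\|_\infty\le5\eta$.
\end{lemma}

\begin{lemma}\label{lem:surrogate}
Within the oracle, sample and time bounds of Theorem~\ref{thm:exact}, one can compute a set $G$ of $(1/\eta)^{O(k)}$ classifiers, each evaluable in time $\poly(k,1/\eta)$, such that the following holds with probability at least $1-\delta/5$. For every $h\in\cH$ there is $g\in\conv G$ with $\nu_i(g)\ge\nu_i(h)-10\eta$ for all $i$.
\end{lemma}

\begin{algorithm}[h]
\DontPrintSemicolon
Draw $m$ examples from each $\cD_i$, and form $S$ and the cells.\;
Compute $G$ by Lemma~\ref{lem:surrogate}.\;
Draw $\lceil C(|S|+\ln(k|G|/\delta))/\eta^2\rceil$ fresh examples from each $\cD_i$. Let $\hat M$ and $\hat\nu_i$ be the empirical versions of $M$ and $\nu_i$.\;
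Compute $Z$ by applying Lemma~\ref{lem:cover} to $\hat M$.\;
Maximize $\min_i\big((\hat Mz)_i+\hat\nu_i(g)\big)$ over $z\in Z$ and $g\in\conv G$, with one linear program for each $z$.\;
Let $s$ equal the optimal $z$ on $S$ and the optimal $g$ outside $S$. Draw the seeds.\;
\Return{$s^U$}
\caption{\textsc{GeneralLearner}$(\cP,\eps,\delta)$}\label{alg:exact}
\end{algorithm}

\paragraph{Analysis.} As before, the theorem comes first and the lemmas after it.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The rows of $\hat M$ have $\ell_1$-norm at most $1$, so Lemma~\ref{lem:cover} applies. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/5$,
\[
\|(\hat M-M)z\|_\infty\le\eta\quad\text{for all }z\in\{-1,1\}^S,\qquad
|\hat\nu_i(g)-\nu_i(g)|\le\eta\quad\text{for all }i\text{ and }g\in G .
\]
The second bound extends to $\conv G$ by linearity. Assume these bounds and the conclusions of Lemmas~\ref{lem:sample} and~\ref{lem:surrogate}.

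Let $h\in\cH$ attain $\OPT$. There are $z\in Z$ and $g\in\conv G$ such that, for every $i$,
\[
(\hat Mz)_i\ge(Mh|_S)_i-6\eta,\qquad\hat\nu_i(g)\ge\nu_i(h)-11\eta .
\]
By~\eqref{eq:split}, the maximum in line 5 is at least $1-2\OPT-17\eta$. Returning to the true values costs another $2\eta$, so $\er_i(s)\le\OPT+10\eta\le\OPT+\eps/2$ for every $i$. Now $s^U=s$ on $S$. Lemma~\ref{lem:seeds} with all $t_x=0$ gives $\er_\cP(s^U)\le\OPT+\eps$, except with probability $ke^{-L}\le\delta/100$. The failure probabilities sum to less than $\delta$.

Since $|S|\le km$, lines 1 and 3 draw $\tilde O(k^2/\eps^4)$ samples. Only line 2 calls the oracle. The number and the size of the linear programs are within the stated time bound. A basic optimal solution uses at most $k+1$ members of $G$, which gives the bound on prediction time.
\end{proof}

The proof of Lemma~\ref{lem:cover} combines an approximate dynamic program, as for knapsack~\cite{IK}, with the rounding argument of Beck and Fiala~\cite{BF}.

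\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Call a column large if its $\ell_1$-norm exceeds $\eta$. There are at most $k/\eta$ large columns. Split them into at most $1/\eta$ blocks of at most $k$ columns, and partition $[-1,1]^k$ into $(1/\eta)^{O(k)}$ cubes of side $\eta^2$. Process the blocks in order, keeping a list of signings of the columns seen so far. For each block, extend every listed signing in all of the at most $2^k$ ways. Then keep one signing for each cube that contains the signed column sum of some extension. By induction, after $j$ blocks the sum of any signing is within $j\eta^2$ of a listed sum in $\ell_\infty$. The final distance is at most $\eta$.

Let $A'$ consist of the other columns. Any vector $v$ with entries in $[-1,1]$ can be rounded in polynomial time to a signing $z$ with $\|A'(z-v)\|_\infty\le2\eta$, as follows. While $n'>0$ coordinates lie in $(-1,1)$, fewer than $n'$ rows have $\ell_1$-mass above $\eta$ on these coordinates. Move these coordinates along a nonzero vector annihilated by those rows, until one of them reaches $\pm1$. The value of a row stays fixed until its mass on the remaining coordinates is at most $\eta$. After that it changes by at most $2\eta$ in total.

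For each $u\in(\eta\mathbb Z\cap[-1,1])^k$, use linear programming to look for such a $v$ with $\|A'v-u\|_\infty\le\eta$. If there is one, list its rounding. The sum of any signing of $A'$ is within $\eta$ of some $u$, whose program is then feasible. So that sum is within $4\eta$ of a listed sum. Let $Z$ be the product of the two lists.
\end{proof}

The proof of Lemma~\ref{lem:surrogate} builds a model of each distribution by the boosting method of~\cite{TTV}. The models are tested against $\cH$ and against their own optimal decisions. That these two kinds of tests suffice is the principle behind decision calibration~\cite{ZKSME} and loss outcome indistinguishability~\cite{GHKRW}. See also~\cite{HLRY} for omniprediction under constraints.

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Let $\cR$ draw $x$ from a uniformly chosen $\cD_i$ and attach an independent uniform label. The density $p_i=d\cD_i/d\cR$ is at most $2k$. We maintain functions $\rho_i:\cX\times\{-1,1\}\to(0,2k]$, initially equal to $1$. Define
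\[
q_i(x)=\frac{\rho_i(x,1)-\rho_i(x,-1)}{2},\qquad
\tilde\nu_i(f)=\E_\cR[\rho_it_f]=\E_\cR[q_i(x)f(x)1\{x\notin S\}],
\]
and let $\Delta_i(f)=\nu_i(f)-\tilde\nu_i(f)$.

Let $\cW$ be the set of probability vectors on $[k]$ whose entries are multiples of $\eta/k$. Then $|\cW|=\binom{k/\eta+k-1}{k-1}=(1/\eta)^{O(k)}$, and every probability vector is within $\ell_1$-distance $\eta$ of $\cW$. For $w\in\cW$, let $g_w=\sign(\sum_iw_iq_i)$, with $\sign(0)=1$. This function maximizes $\sum_iw_i\tilde\nu_i(f)$ over all $f:\cX\to[-1,1]$.

\emph{The procedure.} To \emph{update $i$ with $f$} means to replace $\rho_i$ by $\min\{2k,\rho_i(1+\eta t_f)\}$ and to mark $i$ as unchecked. Initially all indices are unchecked. Each round computes fresh estimates $\hat\Delta_i$ and has one of two types.
\begin{enumerate}
\item If some $i$ is unchecked, find $h\in\cH$ maximizing $\hat\Delta_i(h)$. If the maximum exceeds $3\eta$, update $i$ with $h$. Otherwise mark $i$ as checked.
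\item If all indices are checked, look for $i$ and $w\in\cW$ with $\hat\Delta_i(-g_w)>3\eta$. If there is such a pair, update $i$ with $-g_w$. Otherwise stop and output $G=\{g_w:w\in\cW\}$.
\end{enumerate}
Let $K=\ln(2k)/\eta^2$. We abort, and output the current $G$, if an index would be updated more than $K$ times. Between two rounds of type 1 for the same index there is an update of that index. Every round of type 2 except possibly the last makes an update. So there are at most $k(K+1)$ rounds of each type.

\emph{The estimates.} In each round, draw $n$ examples from each $\cD_i$ and $2kn$ examples from $\cR$. For index $i$, retain each example $(x,y)$ from $\cR$ independently with probability $\rho_i(x,y)/(2k)$. Put
\[
\hat\Delta_i(f)=\frac1n\Big(\sum_{\text{examples from }\cD_i}t_f(x,y)-\sum_{\text{retained examples}}t_f(x,y)\Big).
\]
Given the past, this is an unbiased estimate of $\Delta_i(f)$. Its first part is an average of $n$ independent terms, and its second part is $2k$ times an average of $2kn$ independent terms. Each term is $f(x)$ times a multiplier in $\{-1,0,1\}$ that does not depend on $f$.

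Let $\delta'=\delta/(10k(K+1))$. Use VC uniform convergence in rounds of type 1, and Hoeffding's inequality with a union bound in rounds of type 2. With probability at least $1-\delta'$, all estimates of the round have error
\[
O\Big(\sqrt{k\,(d+\ln(k|\cW|/\delta'))/n}\Big).
\]
This is at most $\eta$ for some $n=\tilde O(k(d+k)/\eta^2)$. From now on assume this accuracy in all rounds, which holds with probability at least $1-\delta/5$.

\emph{Termination.} Consider the potential $\Phi_i=\E_\cR[p_i\ln(p_i/\rho_i)-p_i+\rho_i]\ge0$, which starts at no more than $\ln(2k)$. Whenever $i$ is updated with $f$, we have $\Delta_i(f)>2\eta$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, multiplying $\rho_i$ by $1+\eta t_f$ changes $\Phi_i$ by
\[
-\E_{\cD_i}[\ln(1+\eta t_f)]+\eta\tilde\nu_i(f)\le-\eta\Delta_i(f)+\eta^2\le-\eta^2 .
\]
The integrand is nondecreasing in $\rho_i$ for $\rho_i\ge p_i$, and $p_i\le2k$. So capping at $2k$ does not increase $\Phi_i$. Hence the procedure does not abort.

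\emph{Correctness.} At the end, $\Delta_i(h)\le4\eta$ and $\Delta_i(-g_w)\le4\eta$ for all $i$, $h\in\cH$ and $w\in\cW$. Writing $\nu$ and $\tilde\nu$ for the vectors of the $k$ values, we get
\[
w\cdot\nu(g_w)\ge w\cdot\tilde\nu(g_w)-4\eta\ge w\cdot\tilde\nu(h)-4\eta\ge w\cdot\nu(h)-8\eta .
\]
Fix $h$. The entries of $\nu(g_w)-\nu(h)$ lie in $[-2,2]$. So for every probability vector $w'$ there is $g\in G$ with $w'\cdot(\nu(g)-\nu(h))\ge-10\eta$. By the minimax theorem, a single $g\in\conv G$ satisfies this for all $w'$, and in particular for the coordinate vectors.

\emph{Cost.} Maximizing $\hat\Delta_i$ over $\cH$ is one unweighted ERM call. Its input consists of the examples from $\cD_i$ and the retained examples with flipped labels, omitting those with $x\in S$. So there are at most $k(K+1)=O(k\ln(2k)/\eps^2)$ calls. Each round draws $3kn$ samples, for a total of $\tilde O(k^3(d+k)/\eps^4)$. To evaluate all $\rho_i$ at a point, replay the at most $kK$ updates. Each uses either a stored hypothesis, or a stored $w$ together with the values of $q_1,\dots,q_k$ at that stage. This takes time $\poly(k,1/\eta)$, apart from one membership test in $S$. Only the values of $g_w$ outside $S$ matter, so that test can be omitted when evaluating $G$. Finally, each round takes time $|\cW|\cdot\poly(n,k,1/\eta)$.
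\end{proof}

\appendix
\section{Model of computation}\label{sec:model}
The lower bounds use the Turing machine model of~\cite[Appendix A]{LMZ}. The learner knows the sequence of classes, requests samples by index, and outputs a program for its classifier. Our hard distributions have rational probabilities of polynomial bit length. The reductions can therefore simulate all sample requests with total variation error $1/100$, at polynomial cost per request. Both reductions have one-sided error, so repetition restores success probability $2/3$.

For the upper bounds we make the usual measurability assumptions on $\cH$. We charge one unit for an arithmetic operation, a comparison of two inputs, a uniform random draw, an ERM call, and an evaluation of a hypothesis.

Algorithm~\ref{alg:veto} also runs in polynomial time in the model of Theorem~\ref{thm:apxhard}, provided inputs have finite encodings and $s(x)$ is a rational computable in polynomial time. The veto test can be decided exactly by squaring. Truncating the seeds to $O(\ln(k/(\eps\delta)))$ bits changes $s^U(x)$ with probability at most $\eps\delta/(100k)$ for each $x$. By Markov's inequality, the changed points have mass at most $\eps/4$ under every $\cD_i$, except with probability $\delta/25$. The proof of Theorem~\ref{thm:round} leaves room for both losses.

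\end{document}
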